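# The Latency Price of Hiding Network Failures: Round–Bandwidth Trade-offs for Synchronous AllReduce

Claude

*Autonomous unpublished manuscript*

## Abstract

A NIC failure turns a GPU into a straggler with reduced bandwidth. Chen et al. showed that if the straggler keeps at least half of its bandwidth, AllReduce on $p$ GPUs needs only $O(1/p)$ bandwidth overhead. Their algorithm, OptCC, takes order $p^2$ communication rounds to reach this overhead. We determine how far that number can be reduced for synchronous schedules with one flow per port.

For a fixed number of stragglers with a fixed common slowdown, and overhead $C/p$ with $C$ a large enough constant, the optimal number of rounds is $\Theta(\log p)$ above half bandwidth. At exactly half bandwidth it is $\Theta(\log^2 p)$ with one straggler and $\Theta(p)$ with two or more. We also prove a round lower bound for every slowdown profile. When slowdowns are bounded and a small enough fraction of the GPUs is degraded, we match it up to $O(\log\log p)$ rounds and any fixed factor $1+\varepsilon$ in bandwidth time. The lower bounds allow arbitrary coding, while the schedules only add and copy.

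## 1 Introduction

After a NIC fails, a training job can continue over the server's remaining NICs. The affected GPU then communicates $\ell>1$ times more slowly than the others. Chen et al. [1] showed that pipelining hides this loss almost entirely when $\ell\le2$. Their analysis counts only bandwidth, and they leave latency-sensitive bounds to future work.

The latency of their pipeline is substantial. With $k$ segments, OptCC uses $\Theta(pk)$ rounds and spends a $\Theta(1/k)$ fraction of its time filling and draining. Overhead $O(1/p)$ therefore takes it $\Omega(p^2)$ rounds. A healthy cluster reaches its bandwidth optimum in $2\lceil\log p\rceil$ rounds [2]. *We ask how much of this gap is forced by the failure itself.*

Our key observation concerns the time between a GPU's uploads and another GPU's downloads. A slow GPU finishes uploading late and must start downloading early. This leaves short *windows* in which information has to cross the whole cluster, and each crossing takes about $\log p$ rounds. Disjoint windows cannot share these rounds. With few stragglers and constant slack in the bandwidth time, this turns out to be essentially the only obstacle.

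We make three contributions, all in the synchronous model of Section 3.

1. **A lower bound for every slowdown profile.** The number of rounds exceeds the largest total weight of disjoint windows (Theorem 1). A second slowest GPU imposes a further bound, inversely proportional to the slack (Theorem 3).

2. **A matching schedule.** For bounded slowdowns and a small enough fraction of stragglers, the window bound is attained up to $O(\log\log p)$ rounds and a factor $1+\varepsilon$ in time (Theorem 4). With $p^{o(1)}$ stragglers the trade-off is an explicit staircase. About $2\log p$ rounds hide slowdowns up to $\sqrt2$, and about $3\log p$ rounds hide slowdowns up to the golden ratio, to within any fixed overhead.

3. **The round complexity of $O(1/p)$ overhead.** For a fixed number of equal stragglers, a bubble-filling construction gives the three regimes of Table 1 (Theorem 7 and Corollary 8).

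**Table 1.** Rounds needed for bandwidth overhead $C/p$ with $m$ stragglers of slowdown $\ell$. Both $m$ and $\ell$ are fixed, and $C$ is a large enough constant.

| Setting | OptCC [1] | Optimum |
|---|---|---|
| $1<\ell<2$, $m\ge1$ | $\Theta(p^2)$ | $\Theta(\log p)$ |
| $\ell=2$, $m=1$ | $\Theta(p^2)$ | $\Theta(\log^2p)$, with leading constant tending to $2$ as $C$ grows |
| $\ell=2$, $m\ge2$ | $\Theta(p^2)$ | $\Theta(p)$ |

## 2 Background and Motivation

**AllReduce under degraded bandwidth.** R2CC [3] combines a global and a partial AllReduce, and retains a constant overhead. OptCC [1], the closest work to ours, removes it. We borrow three ideas from OptCC: healthy GPUs take turns serving a straggler, the straggler's contribution can enter at different stages, and idle slots can carry extra data. Devraj et al. [4] treat a different kind of straggler, one that starts late at full speed.

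**Throughput on general networks.** Ballan and Cohen [5] and Yang [6] characterize optimal AllReduce throughput by tree packing. Yang also bounds the effect of link delay in a fluid model, which places no limit on simultaneous flows. Zhou and Sun [7] prove a cut-set bound that allows coding. Our Lemma 9 is a cut-set argument on the time-expanded network. These works do not bound the number of one-port rounds with stragglers.

**Rounds versus bandwidth.** Charging a schedule for its number of rounds and for the sum of their lengths is standard [2, 8]. On healthy machines, recursive halving can be combined with butterfly exchanges to trade one cost for the other [9]. We use that hybrid, and optimal pipelined broadcast [10], as subroutines. Unequal installments are a familiar way to shorten pipeline start-up in divisible-load scheduling [11]. Here the lower bound dictates their sizes.

**Scope.** We study the setting of [1] with one GPU per server in each data-parallel group. Rounds are global. We make no claim about asynchronous models that charge a separate start-up cost to each flow.

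## 3 Theoretical Lower Bounds

The proofs for this section are in Appendix B. Logarithms have base 2 unless a base is shown.

**Problem setting.** There are $p\ge3$ GPUs, and GPU $i$ has slowdown $\ell_i\ge1$. It is *healthy* if $\ell_i=1$ and a *straggler* otherwise. Let $m$ be the number of stragglers and $\ell=\max_i\ell_i$. Each GPU holds $n$ elements of a nontrivial finite abelian group $\mathbb G$, and each must output the sum of all $p$ vectors. Data sizes and times are measured in units of $n$.

A schedule is a sequence of rounds of lengths $\tau_1,\dots,\tau_R$, subject to three rules.

- In each round a GPU sends at most one flow and receives at most one.
- A flow from $i$ to $j$ in round $k$ has size at most $\tau_k/\max\{\ell_i,\ell_j\}$.
- Endpoints and sizes are fixed in advance. A flow's content may be any function of the sender's input and of what it received in earlier rounds.

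The *bandwidth time* is $\sum_k\tau_k$. Ring AllReduce on a healthy cluster has time $T_0=2(p-1)/p$.

Let $R(T)$ be the least $R$ such that, for every $T'>T$, some $n$ admits a correct $R$-round schedule of time at most $T'$. Our constructions cut the vector into finitely many pieces of real size. Rounding these costs $o(1)$ time as $n\to\infty$, which the definition absorbs. Throughout, $T>\ell$, and
$$\delta=T-\ell$$
is the *slack* of the slowest GPU.

**Arbitrary stragglers.** Let $N(\lambda)$ be the number of GPUs with slowdown at least $\lambda$. For $\lambda,\mu\in[1,\ell]$ and $x\in(0,1)$, define the *window*
$$[\,\lambda x,\;T-\mu(1-x)\,],\qquad\text{with weight}\quad \max\bigl\{0,\;\lceil\log N(\min\{\lambda,\mu\})\rceil-1\bigr\}.$$
It opens when a GPU of slowdown $\lambda$ can first have sent a fraction $x$ of a vector. It closes when a GPU of slowdown $\mu$ has just enough time left to receive the remaining fraction.

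Every window starts in $(0,\ell)$ and has length at least $\delta$, so at most $\ell/\delta+1$ windows are pairwise disjoint. Let $\Lambda(T)$ be the largest total weight of pairwise disjoint windows.

**Theorem 1 (Window bound).** *For every slowdown profile and every $T>\ell$, we have $R(T)\ge1+\Lambda(T)$.*

**Few stragglers.** For $\ell>1$ and $r\ge1$, put
$$S_r=\sum_{i=0}^r\ell^{\min\{i,\,r-i\}},\qquad U_r=\frac{\ell\,S_r}{S_r-1},\qquad U_0=\infty .$$
Then $U_1=2\ell$, and $U_r$ decreases to $\ell$.

**Lemma 2 (Counting windows).** *Let $m\ge1$, let $d=\lceil\log p\rceil-1$, and let $r$ be the least index with $T\ge U_r$. Then*
$$rd\;\le\;\Lambda(T)\;\le\;rd+(\ell/\delta+1)\log m .$$
*Moreover, $r\ge2\log_\ell(1/\delta)-O_\ell(1)$.*

**Two slowest stragglers.** Lemma 2 leaves room for the slack to fall exponentially in the number of rounds. A second equally slow GPU rules this out.

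**Theorem 3 (Cost of a second straggler).** *If at least two GPUs have slowdown $\ell$, then $R(T)\ge\ell/\delta-1$.*

**Takeaway.** With any straggler present, a schedule of at most $(r+1)d$ rounds has bandwidth time at least $U_r$. With two slowest stragglers, an $R$-round schedule has time at least $\ell+\ell/(R+1)$. Both statements hold for every $p\ge3$.

## 4 Algorithm Design

**Theorem 4 (Matching schedule).** *For every $L\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If $\ell\le L$, $p\ge C(m+1)$, $T\ge2$ and $T>\ell$, then*
$$R\bigl((1+\varepsilon)T\bigr)\le\Lambda(T)+C\log\log p .$$

The schedule moves almost all data inside groups of constant size, using a constant number of long rounds. It pauses a constant number of times to combine the groups' partial sums in many short rounds.

We first simplify the profile. Put $\xi=\varepsilon/4$, round every slowdown down to a power of $1+\xi$, and replace $T$ by $T'=T+\xi$. A *class* is the set of GPUs with a given rounded slowdown. Each new window contains the old window with the same parameters, and has no greater weight. The new optimum $\Lambda'$ is therefore at most $\Lambda(T)$.

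We construct a schedule of time at most $T'+\xi$ for the rounded profile. Stretching its rounds by $1+\xi$ makes it valid for the true profile, with time at most $(1+\xi)(T+2\xi)\le(1+\varepsilon)T$. In this proof, $O(\cdot)$ hides dependence on $L$ and $\varepsilon$ only.

### 4.1 Group Decomposition

Let $K$ be a large odd constant, chosen below. From the GPUs of rounded slowdown 1, form as many groups of $K$ *members* as possible, say $q$ groups. Index the members of each group by $\mathbb Z_K$. At most $m+K$ GPUs remain. Attach each as a *guest* to a different group, which is possible for large $C$.

Index coordinates by $(x,i)\in[0,1]\times\mathbb Z_K$, and call $i$ the *color*. Member $i$ of each group is responsible for color $i$. The $q$ members with index $i$ form *column* $i$.

A *tournament* consists of $K$ rounds. In round $h$, members $i$ and $2h-i$ exchange flows for all $i\ne h$, and member $h$ exchanges flows with the guest, if there is one. Since $K$ is odd, every two GPUs of a group meet exactly once.

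We will cut $[0,T']$ into blocks and run one tournament per block. A block of length $b$ has rounds of length $b/K$. Every GPU of slowdown $\lambda$ follows two rules.

- It **uploads** its value of $(x,i)$ to member $i$ of its group in the block containing time $\lambda x$.
- It **downloads** the global sum of $(x,i)$ from that member in the block containing time $T'-\lambda(1-x)$.

These flows fit. A flow to or from a guest has size at most $b/(\lambda K)$. Members upload during $[0,1]$ and download during $[T'-1,T']$. These intervals are disjoint, so a flow between members has size at most $b/K$.

It remains to compute each global sum before it is downloaded.

### 4.2 Schedule Construction

**Lemma 5 (Placing the pauses).** *There are $O(1)$ times $t_j\in[0,T']$ and integers $w_j\ge0$ with $\sum_jw_j=\Lambda'$ such that every window $I$ contains some $t_j$, and $\sum_{t_j\in I}w_j$ is at least the weight of $I$.*

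*Proof.* This is the classical duality between packing and piercing intervals, with a bound on the number of points. Let $g(t)$ be the largest weight of disjoint windows inside $(-\infty,t]$. Each value of $g$ is a sum of at most $L/\xi+1$ weights, and there are $O(1)$ distinct weights. Hence the nondecreasing function $g$ has $O(1)$ jumps.

Take the jump locations as the $t_j$, with $w_j=g(t_j+)-g(t_j-)$. A window $[u,v]$ of weight $w$ extends any family that ends before $u$, so $g(v+)\ge g(u-)+w$. This is the required inequality. Finally, add the multiples of $\xi$ up to $\min\{L+\xi,T'\}$ as points of weight zero. Every window contains one of them. ∎

List the $t_j$ in increasing order and use them as block boundaries. Insert a *pause* at each. Times in the upload and download rules do not count the pauses.

**Tasks.** For classes $\lambda,\mu$ and a value $x$, the corresponding window contains a consecutive range $t_j,\dots,t_{j'}$. We ignore the finitely many $x$ for which an endpoint of such a window is a pause time. A *task* consists of a tuple $(\lambda,\mu,j,j')$ and all the $x$ that produce it. The number $M$ of tasks is $O(1)$, independently of $K$.

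Fix a task and a column. The *sources* are the column's members whose group has a member or guest of class $\lambda$. The *targets* are defined in the same way using $\mu$. On reaching pause $j$, each source holds the sum of its group's class-$\lambda$ inputs on the task's coordinates of its color. No class-$\mu$ GPU downloads these coordinates until after pause $j'$.

The task must give every target the sum over all sources by the end of pause $j'$. Each target then adds these sums over $\lambda$ and has the global sum in time.

**Executing a task.** Let $w$ be the weight of the task's windows. There are at most $\min\{q,2^{w+1}\}$ sources, and the same bound holds for targets. Put $e=\min\{w,\lfloor\log(q/M)\rfloor\}$. In each column, give the task a hypercube of $2^e$ members, with different tasks receiving disjoint hypercubes. The numbers of sources and of targets are each at most $2M\cdot2^e$.

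Let $a=\min\{e,\lceil\log\log p\rceil\}$. All columns perform three stages in parallel.

1. **Open.** In $2M$ rounds of length $1/K$, the sources send their data to the hypercube, at most $2M$ sources per node. Each node adds the data assigned to it. Then run recursive halving along $a$ dimensions, in total time at most $1/K$.
2. **Exchange.** Along each of the other $e-a$ dimensions, neighbors exchange their current pieces and add them. If this stage is nonempty, its flows have size at most $2^{-a}/K\le1/(K\log p)$.
3. **Close.** Run recursive doubling along the first $a$ dimensions. Every hypercube node now has the whole result. Deliver it to the targets in $2M$ rounds of length $1/K$.

Pause $j$ first opens, one at a time, the tasks that start at $j$. It then runs $w_j$ shared rounds of length $1/(K\log p)$. In each, every open task performs its next exchange, if any remains. Finally it closes, one at a time, the tasks that end at $j$.

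Shared rounds have no port conflicts because the hypercubes are disjoint. By Lemma 5, a task is open during at least $w\ge e-a$ shared rounds. The schedule is therefore correct.

### 4.3 Time Analysis

The blocks take time $T'$. Since $\Lambda'=O(\log p)$, the pauses take time at most
$$\frac{M(4M+2)}K+\frac{\Lambda'}{K\log p}=O(1/K).$$
Choose $K$ to make this at most $\xi$. The number of rounds is at most
$$\Lambda'+O(K)+M\bigl(4M+2\lceil\log\log p\rceil\bigr).$$
This proves Theorem 4. ∎

**Corollary 6 (The staircase).** *Fix $\ell>1$, $r\ge1$ and $T$ with $\max\{2,U_r\}<T<U_{r-1}$. For profiles with largest slowdown $\ell$ and $m=p^{o(1)}$ stragglers,*
$$R(T)=r\log p+O(\log m+\log\log p).$$

*Proof.* Theorem 1 and Lemma 2 give the lower bound. For the upper bound, fix $T^-$ strictly between $\max\{2,U_r\}$ and $T$. Apply Theorem 4 and Lemma 2 at $T^-$, with $\varepsilon$ small enough that $(1+\varepsilon)T^-\le T$. ∎

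### 4.4 Extension to $O(1/p)$ Overhead

The pauses waste a small constant fraction of the time. To reach the overhead guarantee of [1], all but $O(1)$ ports must stay busy. Appendix C achieves this by filling the idle slots.

**Theorem 7 (Schedule with filled bubbles).** *Fix $\ell>1$, $m\ge1$ and $\theta>0$, and let all $m$ stragglers have slowdown $\ell$. There is a constant $C$ such that, if $p\ge C$, $T\ge2+C/p$ and $0<\delta\le1$, then*
$$R(T)\le\bigl((2+\theta)\log_\ell(1/\delta)+C\bigr)\log p+\begin{cases}0,&m=1,\\ C/\delta,&m\ge2.\end{cases}$$

## 5 Numerical Evaluation

Table 2 evaluates the first steps of the staircase. The entries come from the formulas above. We ran no simulations.

**Table 2.** The last two columns are for $\ell=2$ and $p=1024$. A schedule within the round budget has at least the stated time.

| $r$ | $S_r$ | Largest $\ell$ with $U_r\le2$ | Round budget | Time at least |
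|---|---|---|---|---|
| 1 | $2$ | $1$ | 18 | $4$ |
| 2 | $2+\ell$ | $\sqrt2\approx1.414$ | 27 | $8/3$ |
| 3 | $2+2\ell$ | $(1+\sqrt5)/2\approx1.618$ | 36 | $12/5$ |
| 4 | $2+2\ell+\ell^2$ | $\approx1.769$ | 45 | $20/9$ |
| 5 | $2+2\ell+2\ell^2$ | $\approx1.839$ | 54 | $28/13$ |

**Hiding even one failed NIC doubles the rounds.** Fix a small overhead and let $p$ grow. A healthy cluster needs $(1+o(1))\log p$ rounds, by Theorems 1 and 4 with $m=0$. If an eight-NIC server loses one or two NICs, then $\ell\le4/3$, and the optimum is $(2+o(1))\log p$. If it loses three, then $\ell=8/5$, and the optimum is $(3+o(1))\log p$. If it loses four, the coefficient of $\log p$ grows without bound as the overhead shrinks.

**The lower bounds apply at practical sizes.** At $p=1024$, the algorithm of [2] attains $T_0$ in 20 rounds. With one half-speed GPU, every 20-round schedule has at least 33% more bandwidth time.

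## 6 Conclusion

In the synchronous one-port model, a straggler can be hidden only by spending extra rounds, and disjoint windows measure this cost. For a fixed number of equal stragglers above half bandwidth, OptCC's quadratic round count can be made logarithmic at the same order of overhead. At half bandwidth, the limit is $\Theta(\log^2p)$ for one straggler and $\Theta(p)$ for several.

Our schedules have large constants, and we do not recover the optimal constant in the $O(1/p)$ overhead of [1]. The trade-off for asynchronous execution is not settled here.

## Appendix A Summary of Optimality Results

**Corollary 8.** *Under the hypotheses of Theorem 7, with $C$ large enough, the following hold.*

*(a) If $m=1$, then*
$$\bigl(2\log_\ell(1/\delta)-C\bigr)(\log p-1)\;\le\;R(T)\;\le\;\bigl((2+\theta)\log_\ell(1/\delta)+C\bigr)\log p .$$

*(b) If $m\ge2$, then $R(T)=\Theta\bigl(\log p\cdot\log(2/\delta)+1/\delta\bigr)$.*

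*In both cases $R(T)\ge\log p$.*

*Proof.* The upper bounds are Theorem 7. Theorem 1 and Lemma 2 give $R(T)\ge1+rd$ with $r\ge\max\{1,\,2\log_\ell(1/\delta)-O_\ell(1)\}$. For (b), combine this with Theorem 3. ∎

To obtain Table 1, take $T=(1+c/p)T_0$ for a large constant $c$. If $\ell<2$, then $\delta$ is bounded away from zero. If $\ell=2$, then $\delta=\Theta(1/p)$.

## Appendix B Proofs of the Lower Bounds

### B.1 Arbitrary Stragglers

Consider a correct schedule of time $T$. Let $t_k=\tau_1+\dots+\tau_k$, with $t_0=0$. A *chain* from $i$ to $j$ is a directed path of flows in strictly increasing rounds.

**Lemma 9 (Cut in time).** *Let $i\ne j$ and $a<b$. If rounds $a+1,\dots,b$ contain no chain from $i$ to $j$, then*
$$\frac{t_a}{\ell_i}+\frac{T-t_b}{\ell_j}\ge1 .$$
*If $b=a+1$ and round $b$ contains a flow of size $z$ from $i$ to $j$, the inequality holds with $z$ added to its left side.*

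*Proof.* Fix every input except that of $i$. Record the flows that $i$ sends in rounds $1,\dots,a$ and the flows that $j$ receives after round $b$. In the second case, also record the direct flow.

Suppose two inputs of $i$ give the same record. By induction on the rounds, every GPU other than $i$ has the same state after round $a$ in both executions. During rounds $a+1,\dots,b$, differences spread only along chains from $i$. Either no chain reaches $j$, or the only one is the recorded direct flow. So $j$ has the same state after round $b$, and hence at the end.

The two sums agree, so the two inputs agree. The record thus determines an arbitrary vector in $\mathbb G^n$, and its size is at least 1. The left side bounds this size. ∎

*Proof of Theorem 1.* Take disjoint windows of total weight $\Lambda(T)$. They are finitely many closed intervals, so they stay disjoint when $T$ increases slightly. After such an increase there is a schedule with the original number $R=R(T)$ of rounds and time at most $T$. Lengthen its last round so that its time is exactly $T$.

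Consider one window $[\lambda x,\,T-\mu(1-x)]\subset(0,T)$. Let $t_a$ be the last round boundary strictly before it, and $t_b$ the first strictly after it. If $\ell_i\ge\lambda$ and $\ell_j\ge\mu$, then
$$t_a/\ell_i+(T-t_b)/\ell_j<x+(1-x)=1 .$$
By Lemma 9, rounds $a+1,\dots,b$ contain a chain from $i$ to $j$ whenever $i\ne j$.

In $b-a$ one-port rounds, a GPU reaches at most $2^{b-a}$ GPUs, counting itself, and is reached from at most that many. Applying this to a slowest GPU gives $2^{b-a}\ge\max\{N(\lambda),N(\mu)\}$. So the number $b-a-1$ of round boundaries inside the window is at least its weight. The windows are disjoint, and there are $R-1$ interior boundaries. ∎

### B.2 Few Stragglers

*Proof of Lemma 2.* Windows with $\min\{\lambda,\mu\}>1$ have weight at most $\log m$. Together they contribute at most $(\ell/\delta+1)\log m$.

Every other window has weight $d$ and contains a *basic* window, meaning one with $\{\lambda,\mu\}=\{1,\ell\}$. The basic windows are the intervals
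$$[u,\;\delta+\ell u],\qquad0<u<1,$$
and their mirror images under $t\mapsto T-t$. We show that the largest number of disjoint basic windows is $r$. Write $\sigma_k=1+\ell+\dots+\ell^{k-1}$, with $\sigma_0=0$. Note that $T\ge U_r$ is equivalent to $\delta S_r\ge T$.

**At least $r$.** This is clear for $r=1$. Otherwise put $a=\lceil r/2\rceil$ and $b=\lfloor r/2\rfloor$. By minimality of $r$,
$$\delta(\sigma_a+\sigma_b)=\delta S_{r-1}<T .$$
Each interval $[\delta\sigma_k,\delta\sigma_{k+1}]$ with $0\le k<a$ has the form $[u,\delta+\ell u]$. Here $u<1$, because the right endpoint is below $T$. Increasing the values of $u$ slightly, from left to right, gives $a$ disjoint basic windows that end arbitrarily close to $\delta\sigma_a$. In the same way we get $b$ mirrored windows that start arbitrarily close to $T-\delta\sigma_b>\delta\sigma_a$.

**At most $r$.** Increasing $T$ only extends the windows, so assume $T=U_r$. Cut $[0,T]$ at $r$ points into consecutive gaps of lengths $\delta\ell^{\min\{i,r-i\}}$, for $i=0,\dots,r$.

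Let gap $i$ start at $s$, and put $k=\min\{i,r-i\}$. The first $k$ gaps have total length $\delta\sigma_k$, so $s\ge\delta\sigma_k$. A window $[u,\delta+\ell u]$ with $u\ge s$ has length
$$\delta+(\ell-1)u\;\ge\;\delta+(\ell-1)\delta\sigma_k\;=\;\delta\ell^k .$$
It cannot lie in the interior of gap $i$. The cut points are symmetric, so the same holds for mirrored windows. Every basic window therefore contains one of the $r$ cut points.

Finally, $1/\delta\le T/\delta\le S_r\le2\ell^{r/2+1}/(\ell-1)$ gives the estimate for $r$. ∎

### B.3 Two Slowest Stragglers

Let GPUs 1 and 2 have slowdown $\ell$, and treat all other GPUs as a single party 3. The next lemma is proved in [1] for schedules that handle coordinates separately. To allow coding, we use the standard rectangle property of communication protocols.

**Lemma 10 (Three-party traffic).** *The flows between the three parties have total size at least 4.*

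*Proof.* Give independent uniform inputs to GPUs 1 and 2 and to one GPU of party 3. Set all other inputs to zero. Let $Z$ be the sum, and measure entropy in units of $n\log|\mathbb G|$. Let $\Pi_{ij}$ be the contents of all flows between parties $i$ and $j$, and let $\Pi=(\Pi_{12},\Pi_{13},\Pi_{23})$.

The transcript $\Pi$ determines the inputs. Indeed, suppose two input triples give the same transcript but differ at party $i$. In the first triple, replace only party $i$'s input by its input in the second. By induction on the rounds, the transcript is unchanged. The other parties' outputs are then unchanged although the sum has changed, a contradiction. Hence $H(\Pi\mid Z)=2$.

Let party $i$ receive total size $F_i$. Its input and received flows have entropy at most $1+F_i$. They determine $Z$ and both transcripts involving $i$. Since $H(Z)=1$, we get $H(\Pi_{ij},\Pi_{ik}\mid Z)\le F_i$ for $\{i,j,k\}=\{1,2,3\}$.

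Han's inequality [12] states that $H(A,B)+H(A,C)+H(B,C)\ge2H(A,B,C)$. Applied conditionally on $Z$, it gives $F_1+F_2+F_3\ge2H(\Pi\mid Z)=4$. ∎

*Proof of Theorem 3.* Consider an $R$-round schedule of time $T$. The four ports of GPUs 1 and 2 carry total size at most $4T/\ell$. This counts every flow between parties, and counts the flows between GPUs 1 and 2 twice. By Lemma 10, those direct flows have total size at most $4T/\ell-4=4\delta/\ell$. One direction, say from 1 to 2, therefore carries at most $2\delta/\ell$.

Let $z_k$ be the size sent from 1 to 2 in round $k$. Lemma 9 with $a=k-1$ and $b=k$ gives $(T-\tau_k)/\ell+z_k\ge1$, that is, $\tau_k\le\delta+\ell z_k$. Summing over $k$ gives $T\le(R+2)\delta$, so $R\ge\ell/\delta-1$. This bound is continuous in $T$, so it also holds for $R(T)$. ∎

## Appendix C Algorithm Construction with Bubble Filling

We prove Theorem 7. The schedule reduces segments of geometrically growing size, and then broadcasts segments of geometrically shrinking size. Two small sets of coordinates supply work for idle ports.

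Let $K$ be a large odd constant depending on $\ell,m,\theta$, and put $f=K^{-1/4}$. We take $p$ large in terms of $K$. The notation $O_K(\cdot)$ hides dependence on all these constants. Coordinates and tournaments are as in Section 4.1. A set $X\subseteq[0,1]$ stands for $X\times\mathbb Z_K$.

We use one published result.

**Pipelined broadcast [10].** *If each of $\nu$ processors can simultaneously send one block and receive one block per round, then one processor can broadcast $b$ blocks in $b-1+\lceil\log\nu\rceil$ rounds.*

Deleting repeated receptions and reversing time turns this into a reduction to the root. In it, every other processor sends each block exactly once.

### C.1 Decomposition into Jobs

Write $p-m=2qK+z$ with $0\le z<2K$. Form two *sides*, numbered 0 and 1, each with $q$ groups of $K$ healthy members. Let $P=qK$. Choose one group $H_s$ on each side $s$, and call the members of $H_0$ *hosts*. The $z$ remaining healthy GPUs are *spares*. They belong to side 0, as guests of distinct groups other than $H_0$.

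**Steps.** A *step* is a time interval cut into $K$ equal slices. In slice $h$, both ports of host $h+a$ are reserved for straggler $a$, for $a=1,\dots,m$. In a step of length $t$, each straggler can thus upload a set of measure $t/\ell$ and download another, exchanging color $i$ with host $i$. Each host is reserved in $m$ slices. The whole schedule consists of steps, so the stragglers always have access to the hosts.

A *padded round* is a set of flows of size $y/K$ between healthy GPUs, with distinct senders and distinct receivers. We run it as a step of length $y/(K-2m)$, in which each flow fills exactly $K-2m$ slices. A flow touching a host avoids the at most $2m$ slices in which an endpoint is reserved. All other flows use the first $K-2m$ slices.

**Reduce jobs.** Let $X^0$ and $X^1$ both have measure $y$. The job $\mathrm{Red}(X^0,X^1)$ gives the hosts, for each $s$, the sum of side $s$'s current values on $X^s$. It has three stages.

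1. Run a tournament in $K$ padded rounds. Each GPU on side $s$ sends color $i$ of $X^s$ to member $i$ of its group.
2. For each $s$ and $i$, reduce the values of the $q-1$ members with index $i$ outside $H_s$ to one of them. Use the same pipelined reduction in all $2K$ cases, with $b=\lceil\log p/\sqrt K\rceil$ blocks. This takes at most $b+\log p$ rounds of length $y/(Kb)$. It uses no host and counts as one step.
3. In three padded rounds, the two roots of color $i$ and member $i$ of $H_1$ send their sums to host $i$.

**Broadcast jobs.** The job $\mathrm{Bc}(X^0,X^1)$ reverses the order of these rounds and the direction of their flows. It copies the hosts' global sums on $X^s$ to every GPU of side $s$.

We cut rounds at all slice boundaries. Each job then has at most $(1+K^{-1/2})\log p+O_K(1)$ rounds, and each of its flows fills its round. Its length is $(1+\eta)y$. Here $\eta$ is the same for all jobs, and $3/K\le\eta=O(K^{-1/2})$, with the implied constant depending only on $m$. In particular, $\eta/f\to0$ as $K\to\infty$.

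Jobs have three further properties.

- **(J1)** Each port of each member is idle for at most $2\eta y$. Indeed, the tournament alone occupies it for $(1-1/K)y$.
- **(J2)** The members of one side send at most $(P+O_K(1))y$ in total. In a reduce job each healthy GPU sends at most $y$, and only $2y$ crosses between the sides. The same bound therefore holds for what a side receives, and reversal gives the bound for broadcast jobs.
- **(J3)** In each round, the number of idle member send ports on one side and the number of idle member receive ports on the other differ by $O_K(1)$. Apart from $O_K(1)$ flows touching $H_0$, $H_1$ or a spare, the two sides run identical internal flows.

### C.2 Schedule Construction

Let $A=[0,f]$ and $B=[1-f,1]$. Split them into halves $A^0,A^1$ and $B^0,B^1$. Take $K$ large enough that $1+\eta<\ell$ and $\ell f\le1-f$. Define
$$x_0=0,\qquad x_{j+1}=\min\Bigl\{1-f,\;\frac{\delta+\ell x_j}{1+\eta}\Bigr\},$$
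and stop when $x_J=1-f$. Put $X_j=[x_{j-1},x_j]$ and $Y_j=[1-x_j,\,1-x_{j-1}]$.

The **first half** starts at time 0 and runs
$$\mathrm{Red}(X_1,X_1),\;\dots,\;\mathrm{Red}(X_J,X_J),\;\mathrm{Bc}(A^0,A^1).$$
The **second half** ends at time $T$ and runs
$$\mathrm{Red}(B^0,B^1),\;\mathrm{Bc}(Y_J,Y_J),\;\dots,\;\mathrm{Bc}(Y_1,Y_1).$$
Their total length is $E=(1+\eta)(2-f)<2$. The remaining time $T-E$ forms the **middle**.

**Debts.** The jobs on $A$ and $B$ handle only half of each set on each side. Every healthy GPU on side $s$ therefore has two *debts*, each of size $f/2$.

- Its *send debt* is to pass its inputs on $B^{1-s}$ to members of side $1-s$ before the second half. The recipients add them to their own values.
- Its *receive debt* is to obtain the global sums on $A^{1-s}$ from members of side $1-s$ after the first half.

Any member of the other side can serve for any part of a debt. Once the send debts are paid, $\mathrm{Red}(B^0,B^1)$ produces the sum of all healthy inputs on $B$.

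**Straggler timing.** Each straggler uploads coordinate $x$ in the step containing time $\ell x$. In the step containing time $\delta+\ell x$, it downloads the sum of all other GPUs' inputs at $x$ and adds its own. We check the dependencies.

- The job on $X_{j+1}$ ends at time $(1+\eta)x_{j+1}\le\delta+\ell x_j$, before the downloads of $X_{j+1}$ begin.
- The job on $B$ ends at time $T-(1+\eta)(1-f)\le T-\ell f$, before the downloads of $B$ begin.
- The uploads of $Y_{j+1}$ end by time $\ell(1-x_j)\le T-(1+\eta)x_{j+1}$, which is when its broadcast starts.
- The uploads of $A$ end by time $\ell f\le(1+\eta)(1-f)$, which is when its broadcast starts.

If $m\ge2$, a download also depends on the other stragglers' uploads. In that case we divide every step, including those of the middle, into equal steps shorter than $\delta$. A pipelined stage is simply cut, and any other step is replaced by scaled copies of itself. Times $\ell x$ and $\delta+\ell x$ then lie in different steps. This adds at most $T/\delta$ steps, hence $O_K(1/\delta)$ rounds, and preserves (J1)–(J3).

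It remains to pay the debts within time $T$.

### C.3 Filling the Bubbles

**Spares.** Assign each spare its own group on side 1, other than $H_1$. In tournament round $h$, member $h$ of that group is free. During the tournament of $\mathrm{Bc}(A^0,A^1)$ the spare's send port is also free, and it sends color $h$ of $B^1$ to that member. During the tournament of $\mathrm{Red}(B^0,B^1)$ it receives $A^1$ in the same way. These flows affect only the $O_K(1)$ terms in (J2) and (J3).

**Members.** In every round of both halves, match as many idle member send ports as possible to idle member receive ports on the opposite side, leaving out the hosts. By (J3), only $O_K(1)$ idle ports stay unmatched. Each matched pair runs a flow for the whole round. In the first half this flow pays the sender's send debt. In the second half it pays the receiver's receive debt.

The jobs of one half have total measure less than 1. By (J1), each debt falls by at most $2\eta<f/2$. So no debt runs out, and all remaining debts lie in $[f/2-2\eta,\,f/2]$.

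Now consider the debts paid by flows from side $s$ to side $1-s$. These are the members' send debts on side $s$ and receive debts on side $1-s$, initially $Pf$ in total. Throughout both halves, all but $O_K(1)$ of the $P$ member send ports on side $s$ carry job flows or payments at full rate. By (J2), job flows account for at most $P(2-f)+O_K(1)$. The remaining debt in this direction is therefore at most
$$Pf-\bigl(PE-P(2-f)\bigr)+O_K(1)\;=\;P(2-E)+O_K(1).\tag{1}$$

On average, this fits into the middle. The next lemma handles the variation between GPUs with only two matchings. Its ordering argument is the one-dimensional case of Steinitz's lemma.

**Lemma 11 (Two matchings suffice).** *Let $a_1,\dots,a_P,b_1,\dots,b_P$ have sum $PD$ and lie in an interval of length $\kappa\le D/24$. There are two perfect matchings between the $a$'s and the $b$'s with the following property. The capacity $D/2$ of every matching edge can be split into shares for its two ends, each at least $D/8$, so that every number equals the sum of its two shares.*

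*Proof.* Let $\bar a,\bar b$ be the two means, so that $\bar a+\bar b=D$. Put $\alpha_i=a_i-\bar a$ and $\beta_i=b_i-\bar b$. Order each list so that its partial sums stay in $[-\kappa,\kappa]$. To do so, take a nonpositive term whenever the current sum is nonnegative, and a positive term otherwise. Set
$$u_i=D/4+\sum_{j\le i}\alpha_j+\sum_{j<i}\beta_j .$$
Then $|u_i-D/4|\le2\kappa$. With indices modulo $P$, we also have $u_{i+1}-u_i=\alpha_{i+1}+\beta_i$.

The first matching joins $a_i$ to $b_i$, with shares $u_i$ and $D/2-u_i$. The second joins $a_{i+1}$ to $b_i$, with shares $D-b_i-u_i$ and $b_i-D/2+u_i$. The shares of $b_i$ add up to $b_i$. Those of $a_{i+1}$ add up to $\alpha_{i+1}+\beta_i+D-b_i=a_{i+1}$. Since $|b_i-D/2|\le\kappa$, every share is at least $D/4-3\kappa\ge D/8$. ∎

**The middle.** Add a dummy amount $2mf/K$ to each debt of each host. All members' debts now lie in an interval of length $\kappa=2\eta+2mf/K$. Let $PD_s$ be their total in the direction from side $s$. Then $|D_s-f|\le2\kappa$, so for large $K$,
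$$\kappa\le D_s/24,\qquad D_s/2\le f,\qquad mf/K\le D_s/8 .$$

Apply Lemma 11 in each direction, with the send debts as the $a$'s and the receive debts as the $b$'s. Run the two matchings as two steps of length $\max\{D_0,D_1\}/2$. The two directions use disjoint ports. Each flow pays the sender's share and the receiver's share, and both kinds of payment are allowed in the middle.

A host is reserved for at most $mf/K$ time in each of these steps. Deduct $mf/K$ from each of its shares, and suspend its flows while it is reserved. No flow joins two hosts, so every flow still fits. The deductions remove exactly the dummy amounts, so all true debts are paid.

### C.4 Time Analysis

By (1), and because the dummy amounts total $O_K(1)$,
$$\max\{D_0,D_1\}\le2-E+O_K(1/p)\le T-E$$
once $C$ is large. The two steps therefore fit into the middle. Any time left over forms a third step, in which only the stragglers and hosts communicate. The schedule is correct and has time $T$.

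Until it reaches $1-f$, the sequence $x_j$ grows by a factor of at least $\ell/(1+\eta)$ per index, starting from $\delta/(1+\eta)$. Hence
$$J\le\frac{\log(1/\delta)}{\log\bigl(\ell/(1+\eta)\bigr)}+O_K(1).$$
There are $2J+2$ jobs, so the number of rounds is at most
$$(2J+2)\bigl((1+K^{-1/2})\log p+O_K(1)\bigr)+3K,$$
plus $O_K(1/\delta)$ when $m\ge2$. Choosing first $K$ and then $C$ large enough gives the bound of Theorem 7. ∎
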